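# At which lags can the codispersion between two spatial variables be prescribed? A harmonic analysis approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a single lag, the codispersion coefficient can take any value in $[-1,1]$. We ask at which sets of lags its values can be chosen independently of one another. The fields are mean square continuous, intrinsically stationary and without drift, and their semi-variograms are otherwise unrestricted. For a finite set of lags, we give an exact formula for the largest radius $r$ such that all values of modulus less than $r$ can be realized jointly. Our main result is that this radius is bounded away from zero over the finite subsets of an infinite set if and only if the set is a Sidon set. The same condition is necessary when the values vary around an arbitrary reference map. On a full cubic grid of $n$ lags in fixed dimension, the radius is of order $n^{-1/2}$. For fixed $t$ and large $n$, the largest subset of the grid with radius at least $t$ has of order $t^{-2}\log n$ lags. For isotropic fields in dimension at least two, lacunary sets of distances take the place of Sidon sets, and we find the sharp constraint between any two distances.

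**Keywords:** Codispersion coefficient; Codispersion map; Cross-variogram; Sidon set; Vector balancing

**AMS Subject Classification:** 62H11; 62H20; 60G60; 43A46

## 1. Introduction

The codispersion coefficient (Matheron 1965) is the correlation between the increments of two spatial variables over a given lag. Rukhin and Vallejos (2008) studied its sample version. Cuevas, Porcu and Vallejos (2013) proposed a kernel estimator and plotted it against the lag to form a codispersion map. Part of their motivation was that several simple parametric models force the coefficient to be constant. This raises a question about the coefficient itself. If no model is imposed, at which lags can the values of a codispersion map be chosen freely?

Valid multivariate models have been studied extensively (Chilès and Delfiner 1999; Gneiting et al. 2010). Gneiting et al. (2001) obtained inequalities for a single variogram, and Emery and Lantuéjoul (2026) treated realizability for fields with restricted values. The present problem differs in that only a ratio is prescribed. The two semi-variograms in its denominator are unknown and may change by many orders of magnitude between lags.

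The closest earlier results come from harmonic analysis. The sets of integers on which Fourier transforms of finite measures interpolate all bounded data are the Sidon sets (Drury 1970; Pisier 1981). That theory applies to cross-covariances, but a codispersion coefficient need not be such a transform. When the two semi-variograms coincide, the coefficient is a Lévy multiplier, and Bañuelos and Bogdan (2007) proved that these multipliers are bounded on $L^p$ for $1<p<\infty$. For our problem, their theorem leads to the necessary condition that the lags form a $\Lambda(p)$ set for every $p$. Some non-Sidon sets, such as $\{2^i+2^j\}$, also meet that condition. To our knowledge, the interpolation problem has not been considered for either the codispersion coefficient or Lévy multipliers.

We show that, for fields without drift, the Sidon condition is necessary and sufficient. Two recent tools enter the proof. One is the symmetry argument that Basu et al. (2026) used to sparsify abelian Cayley graphs. The other is the balancing principle of Guo et al. (2026), in the form given by Karingula and Lovett (2026). The sparsification theorem approximates a set of generators by a reweighted subset, with an error governed by the size of the group. Here we need two *disjoint* sets of lags that approximate each other, with an error governed by a Gaussian width. A further argument handles unequal semi-variograms.

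Section 2 presents an example with three lags. Section 3 states the exact formula and the Sidon characterization. Section 4 treats grids and isotropic fields, and Section 5 gives a consequence for noisy maps. Section 6 discusses what remains open.

## 2. A motivating example

Suppose that two variables are compared along a transect at the lags $k$, $2k$ and $3k$. We would like them to be positively associated at the first lag and negatively associated at the other two.

Write $\phi_k(\omega)=1-\cos\langle\omega,k\rangle$ and $y=4\cos^2(\langle\omega,k\rangle/2)\in[0,4]$. Then $\phi_{2k}=y\phi_k$ and $\phi_{3k}=(y-1)^2\phi_k$. Since $6y+4(y-1)^2$ ranges over $[15/4,60]$,

$$|15\phi_k-6\phi_{2k}-4\phi_{3k}|\le\tfrac35\,(15\phi_k+6\phi_{2k}+4\phi_{3k}).$$

By Theorem 3.1 below, no pair of fields without drift has

$$\rho_{XY}(k)>0.6,\qquad \rho_{XY}(2k)<-0.6,\qquad \rho_{XY}(3k)<-0.6 .$$

The number $0.6$ is sharp. Take independent random waves with $y=1/4$ and with $y$ close to $4$. Scale them so that their semi-variograms at the three lags are $(4,1,9/4)$ and approximately $(1,4,9)$. Their sum and their difference then have codispersion close to $(0.6,-0.6,-0.6)$.

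At the lags $k$, $2k$ and $4k$, in contrast, every triple in $(-1,1)^3$ occurs (Corollary 3.2). The freedom of a codispersion map therefore depends on the arithmetic of its lags.

## 3. Definitions and main results

Let $\{(X(s),Y(s)):s\in\mathbb R^d\}$ be intrinsically stationary, with

$$2\gamma_{XY}(k)=\mathbb E[(X(s+k)-X(s))(Y(s+k)-Y(s))],\qquad \rho_{XY}=\frac{\gamma_{XY}}{\sqrt{\gamma_X\gamma_Y}},$$

where $\gamma_X=\gamma_{XX}$ and $\gamma_Y=\gamma_{YY}$. The following assumptions are in force throughout.

- (A1) The fields are mean square continuous and have centered increments.
- (A2) There is no drift: $\gamma_X(k)+\gamma_Y(k)=o(\|k\|^2)$ as $\|k\|\to\infty$.
- (A3) The set of lags $\Lambda\subset\mathbb R^d$ is nonempty, $\Lambda\cap(-\Lambda)=\emptyset$, and $\gamma_X\gamma_Y>0$ on $\Lambda$.

Assumption (A2) excludes only a random linear trend. Assumption (A3) reflects that $\rho_{XY}$ is even and is undefined at the origin.

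By the spectral representation (Chilès and Delfiner 1999), the admissible semi-variograms form the cone $\mathcal V$ of functions $k\mapsto\int\phi_k\,dF$, where $F\ge0$ and $\int\min(1,\|\omega\|^2)\,dF<\infty$. Likewise $\gamma_{XY}(k)=\int\phi_k\,dF_{XY}$ for a real signed measure $F_{XY}$. The densities of $F_X,F_Y,F_{XY}$ with respect to $F_X+F_Y$ satisfy $f_{XY}^2\le f_Xf_Y$.

For finite $\Lambda$, let $\mathcal R(\Lambda)\subset[-1,1]^\Lambda$ be the set of restrictions to $\Lambda$ of codispersion coefficients. Let $\mathcal R_=(\Lambda)$ be the subset obtained with $\gamma_X=\gamma_Y$. Its elements are exactly the ratios

$$\rho(k)=\frac{\gamma_+(k)-\gamma_-(k)}{\gamma_+(k)+\gamma_-(k)}=\frac{\int\beta\phi_k\,dF}{\int\phi_k\,dF},\qquad \gamma_\pm\in\mathcal V,\quad -1\le\beta(\omega)\le1. \tag{1}$$

Such a ratio is realized by the sum and the difference of independent Gaussian fields with semi-variograms $\gamma_+$ and $\gamma_-$.

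Define the *contrast* of a sign pattern $\varepsilon\in\{\pm1\}^\Lambda$ and the *radius* of $\Lambda$ by

$$\kappa(\varepsilon)=\sup_{\rho\in\mathcal R(\Lambda)}\min_{k\in\Lambda}\varepsilon_k\rho(k),\qquad r(\Lambda)=\sup\{t\ge 0:[-t,t]^\Lambda\subset\mathcal R(\Lambda)\}.$$

For $x\in\mathbb R^\Lambda\setminus\{0\}$, let $\delta(x)$ be the smallest number such that

$$\Big|\sum_k x_k\phi_k(\omega)\Big|\le\delta(x)\sum_k|x_k|\phi_k(\omega)\quad\text{for all }\omega\in\mathbb R^d. \tag{2}$$

**Theorem 3.1:** *For finite $\Lambda$,*

$$\kappa(\varepsilon)=\min\{\delta(x):x\ne0,\ \varepsilon_kx_k\ge0\text{ for all }k\},\qquad r(\Lambda)=\min_{x\ne0}\delta(x).$$

*Every $\rho$ with $\|\rho\|_\infty<r(\Lambda)$ is realized by a stationary Gaussian field with $\gamma_X=\gamma_Y$.*

**Corollary 3.2:** *For finite $\Lambda$, every element of $(-1,1)^\Lambda$ belongs to $\mathcal R(\Lambda)$ if and only if no two disjoint nonempty subsets of $\Lambda$ generate the same additive group.*

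Assumption (A2) cannot be dropped from Theorem 3.1. For a standard normal $Z$, the fields $X(s)=Zs_1$ and $Y(s)=Zs_2$ have codispersion $1$ at $(1,1),(2,1)$ and $-1$ at $(1,-1),(2,-1)$. Both pairs generate $\mathbb Z^2$, so under (A2) this pattern has contrast less than one.

We next bound the radius by classical quantities. Let $\zeta_k$, $k\in\Lambda$, be independent complex variables with independent standard normal real and imaginary parts. The normalized Gaussian width of a bounded set $T\subset\mathbb C^\Lambda$ is

$$W(T)=\frac1{|\Lambda|}\,\mathbb E\sup_{f\in T}\operatorname{Re}\sum_k\zeta_kf(k).$$

Put

$$s(\Lambda)=\min_{x\in\mathbb R^\Lambda,\ \|x\|_1=1}\ \sup_\omega\Big|\sum_kx_k\cos\langle\omega,k\rangle\Big|,\qquad g(\Lambda)=\frac1{|\Lambda|}\,\mathbb E\sup_\omega\operatorname{Re}\sum_k\zeta_ke^{i\langle\omega,k\rangle}.$$

**Theorem 3.3:** *There is an absolute constant $C$ such that, for every finite $\Lambda$,*

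$$\tfrac14s(\Lambda)\le r(\Lambda)\le36\,g(\Lambda),\qquad W(\mathcal R(\Lambda))\le C\sqrt{g(\Lambda)}.$$

A set $\Lambda$ is a *Sidon set* if, for some $S<\infty$ and all finitely supported complex $(a_k)_{k\in\Lambda}$,

$$\sum_k|a_k|\le S\sup_\omega\Big|\sum_k a_ke^{i\langle\omega,k\rangle}\Big|.$$

A geometric progression with ratio greater than one is a Sidon set. A set containing arbitrarily long arithmetic progressions is not.

To allow variation around a map other than zero, we use the usual notion of shattering. A class $T$ of real functions *$t$-shatters* a finite set $A$ if there is $\rho_0\in\mathbb R^A$ with the following property: for each $\varepsilon\in\{\pm1\}^A$, some $\rho\in T$ satisfies $\varepsilon_k(\rho(k)-\rho_0(k))\ge t$ on $A$. Our main result is the following.

**Theorem 3.4:** *Under (A1)–(A3), the following are equivalent for an infinite set of lags $\Lambda\subset\mathbb R^d$.*

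1. *The radius $r(A)$ is bounded away from zero over the finite subsets $A\subset\Lambda$.*
2. *There is $t>0$ such that every finite $A\subset\Lambda$ is $t$-shattered by $\mathcal R(A)$.*
3. *$\Lambda$ is a Sidon set.*

*If $\Lambda\subset\mathbb Z^d$, they are also equivalent to:*

4. *There is $t>0$ such that every function $\Lambda\to[-t,t]$ is the restriction of the codispersion coefficient of a stationary Gaussian field.*

All proofs are given in Appendix A.

## 4. Resolution of codispersion maps

### 4.1. *Maps on a Grid*

For $N\ge2$, let $\Lambda_N$ consist of the points of $\{-N,\dots,N\}^d$ whose first nonzero coordinate is positive, and let $n=|\Lambda_N|$. Let $m_N(t)$ be the largest cardinality of a set $A\subset\Lambda_N$ with $r(A)\ge t$.

**Theorem 4.1:** *There are constants $c,C>0$, depending only on $d$, such that:*

(a) *$c\,n^{-1/2}\le r(\Lambda_N)\le C\,n^{-1/2}$.*

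(b) *For $0<t\le1$ we have $m_N(t)\le Ct^{-2}\log n$. If $N\ge N_0(t)$, then also $m_N(t)\ge c\,t^{-2}\log n$.*

(c) *$W(\mathcal R(\Lambda_N))\le C\,n^{-1/2}\log^2n$.*

Thus only logarithmically many pixels of a codispersion map can be set independently at a fixed contrast, wherever they are placed.

### 4.2. *Isotropic Maps*

Suppose now that $d\ge2$ and that $\gamma_X$, $\gamma_Y$ and $\gamma_{XY}$ depend only on $\ell=\|k\|$. Let $\Omega_d(u)$ be the average of $\cos(u\theta_1)$ over unit vectors $\theta\in\mathbb R^d$. For $q>1$, put

$$R_q(u)=\frac{1-\Omega_d(qu)}{1-\Omega_d(u)},\qquad \Delta_d(q)=\frac12\log\frac{\sup_{u>0}R_q(u)}{\inf_{u>0}R_q(u)}.$$

This is half the Hilbert projective distance (Birkhoff 1957) between the numerator and the denominator of $R_q$.

**Theorem 4.2:** *For isotropic fields in dimension $d\ge2$, the following hold.*

(a) *Either $\rho_{XY}\equiv1$, or $\rho_{XY}\equiv-1$, or $|\rho_{XY}|<1$ everywhere and*

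$$|\operatorname{artanh}\rho_{XY}(q\ell)-\operatorname{artanh}\rho_{XY}(\ell)|\le\Delta_d(q)\quad\text{for all }\ell>0,\ q>1. \tag{3}$$

*Every pair of values in $(-1,1)$ that satisfies (3) strictly is realized.*

(b) *For $d\ge3$ we have $\Delta_d(q)\le\frac32\log q$. The constant $\frac32$ is optimal for $d=3$.*

(c) *Let $D\subset(0,\infty)$. There is $t>0$ such that all values in $[-t,t]$ can be prescribed on every finite subset of $D$ if and only if $\inf\{\ell'/\ell:\ell,\ell'\in D,\ \ell<\ell'\}>1$.*

## 5. An application to noisy maps

The width bound shows that validity alone regularizes a map, without a bandwidth or a smoothness assumption. We state this for an idealized Gaussian error model.

**Proposition 5.1:** *Let $\tilde\rho=\rho+e$, where $\rho\in\mathcal R(\Lambda_N)$ and $e$ is centered Gaussian with covariance eigenvalues at most $\tau^2$. Let $\hat\rho$ be a measurable choice of a nearest point to $\tilde\rho$, in Euclidean norm, in the closure of $\mathcal R(\Lambda_N)$. Then*

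$$\frac1n\,\mathbb E\|\hat\rho-\rho\|_2^2\le C_d\,\tau\,n^{-1/2}\log^2n.$$

For independent errors of variance $\tau^2$, the corresponding risk of the raw map $\tilde\rho$ is $\tau^2$.

## 6. Discussion and conclusions

We have determined the sets of lags on which the codispersion of fields without drift can be prescribed freely within a fixed range. They are the Sidon sets in general, and the lacunary sets of distances under isotropy in dimension at least two. In the general case, unbounded and unequal semi-variograms give no interpolation sets beyond the classical ones. Theorem 3.1 also provides a check on a given map: one vector $x$ in (2) can certify that a displayed pattern belongs to no such field.

Several questions remain open. We do not know whether $r(\Lambda)$ is always within a constant factor of $s(\Lambda)$. We have not described the whole set $\mathcal R(\Lambda)$, and we have not treated random linear trends. Practical use of Proposition 5.1 would require an algorithm for the projection and an analysis of the actual errors of a sample map.

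## Appendix A. Proofs of the Results in Sections 3, 4 and 5

Besides textbook facts, we use three published results. In the first two, $\mathbb R^d$ is regarded as a discrete group.

- (R1) (Drury 1970) The union of two Sidon sets is a Sidon set.
- (R2) (Pisier 1981) If $\mathbb E\sup_\omega|\sum_{k\in A}\zeta_ke^{i\langle\omega,k\rangle}|\ge c|A|$ for some $c>0$ and all finite $A\subset\Lambda$, then $\Lambda$ is a Sidon set.
- (R3) (Mendelson and Vershynin 2003, Theorem 15) Let $\Lambda$ be finite and $T\subset[-1,1]^\Lambda$. If $v(t)$ is the largest size of a set $t$-shattered by $T$, then, with absolute constants,
$$W(T)\le C|\Lambda|^{-1/2}\int_{cW(T)}^1\sqrt{v(t)\log(2/t)}\,dt.$$

For finite $\Lambda$, let $\mathbb T_\Lambda$ be the closure of $\{(e^{i\langle\omega,k\rangle})_{k\in\Lambda}:\omega\in\mathbb R^d\}$. It is a torus. By Kronecker's theorem, it consists of the restrictions to $\Lambda$ of all characters of the discrete group generated by $\Lambda$.

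### Proof of Theorem 3.1

The minima exist because $\delta$ is lower semicontinuous and scale invariant. By the Cauchy–Schwarz inequality,

$$\bar\gamma(k):=\int\phi_k\,d|F_{XY}|\le\sqrt{\gamma_X(k)\gamma_Y(k)}. \tag{A.1}$$

Suppose that $\varepsilon_k\rho_{XY}(k)\ge t>0$ on $\Lambda$. Then $\varepsilon_k\gamma_{XY}(k)\ge t\bar\gamma(k)>0$. For $x\neq0$ with all $\varepsilon_kx_k\ge0$, integration of (2) gives

$$t\sum|x_k|\bar\gamma(k)\le\sum x_k\gamma_{XY}(k)\le\delta(x)\sum|x_k|\bar\gamma(k).$$

Hence $\kappa(\varepsilon)\le\delta(x)$.

For the converse, let $\mathcal V_0$ be the cone of finite nonnegative combinations of the functions $k\mapsto\phi_k(\omega)$. These are semi-variograms of stationary Gaussian fields. Independent fields show that $\kappa(\varepsilon)\ge0$. Let $t>\kappa(\varepsilon)$. By (1), the convex cone

$$\{\varepsilon(\gamma_+-\gamma_-)-t(\gamma_++\gamma_-):\gamma_\pm\in\mathcal V_0\}\subset\mathbb R^\Lambda$$

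misses the open positive orthant. So some nonzero $y\ge0$ has nonpositive inner product with all its elements. Taking one of $\gamma_\pm$ to be a single wave and the other to be zero gives $\delta(\varepsilon y)\le t$. This proves the first formula, and hence $r(\Lambda)\le\min_\varepsilon\kappa(\varepsilon)=\min_x\delta(x)$.

Now let $\|\rho\|_\infty<\min_x\delta(x)$. We claim that the convex cone $\{(1-\rho)\gamma_+-(1+\rho)\gamma_-:\gamma_\pm\in\mathcal V_0\}$ is all of $\mathbb R^\Lambda$. Otherwise, some $x\ne0$ satisfies

$$\sum x_k(1-\rho(k))\phi_k\le0\le\sum x_k(1+\rho(k))\phi_k$$

at every $\omega$. This gives $\delta(x)\le\|\rho\|_\infty$, a contradiction.

Choose $\gamma_0\in\mathcal V_0$ positive on $\Lambda$, and solve $(1-\rho)\gamma_+-(1+\rho)\gamma_-=2\rho\gamma_0$. The pair $\gamma_\pm+\gamma_0$ realizes $\rho$ through (1). ∎

### Proof of Corollary 3.2

By Theorem 3.1, we must decide when some $x$ has $\delta(x)<1$.

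Suppose that disjoint nonempty sets $A,B$ generate the same group. Since $\sqrt{\phi_{k\pm l}}\le\sqrt{\phi_k}+\sqrt{\phi_l}$, the sums $\sum_A\phi_k$ and $\sum_B\phi_k$ are within a constant factor of each other. Thus $\delta(1_A-1_B)<1$.

Conversely, let $\delta(x)<1$, $A=\{x_k>0\}$ and $B=\{x_k<0\}$. Then $\sum_A|x_k|(1-\operatorname{Re}h_k)$ and $\sum_B|x_k|(1-\operatorname{Re}h_k)$ are within a constant factor of each other for $h\in\mathbb T_\Lambda$. So both sets are nonempty, and a character is trivial on $A$ exactly when it is trivial on $B$. They therefore generate the same group. ∎

### Auxiliary Lemmas

The first lemma is Lemma 1.4 of Karingula and Lovett (2026), who state it for finitely supported laws. We repeat their argument for general laws.

**Lemma A.1:** *Let $P$ be a probability measure with finite mean $\mu$, concentrated on a closed convex set $K\subset\mathbb R^p$. Suppose that $d_{TV}(P,P+6v_j)\le1/3$ for $j=1,\dots,m$, where $P+v$ denotes a translate. Then $\mu+\sum_j\varepsilon_jv_j\in K$ for some signs $\varepsilon_j$.*

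*Proof.* We use induction on $m$, in all dimensions at once. The case $m=0$ is clear. Put $v=3v_m$ and $P_\pm=P\pm v$, and define on $\mathbb R^{p+1}$

$$Q=\tfrac12(P_+\vee P_-)\otimes\delta_0+\tfrac12(P_+\wedge P_-)\otimes\delta_1,$$

where $\delta_0,\delta_1$ are point masses. This is a probability measure with mean $(\mu,b)$, where $b=\frac12(1-d_{TV}(P_+,P_-))\ge\frac13$. It is concentrated on the closed convex set

$$K'=\{(z,y):0\le y\le1\text{ and, for some }|a|\le1-y,\text{ both }z+(a\pm y)v\in K\}.$$

For real numbers,

$$|p\vee q-p'\vee q'|+|p\wedge q-p'\wedge q'|\le|p-p'|+|q-q'|.$$

Applied to densities, this gives $d_{TV}(Q,Q+(u,0))\le d_{TV}(P,P+u)$ for all $u$. By induction, $(z,b)\in K'$ for some $z=\mu+\sum_{j<m}\varepsilon_jv_j$. Since $b\ge\frac13$ and $|a|\le\frac23$, the interval $[a-b,a+b]$ contains $\frac13$ or $-\frac13$. Hence $z+v_m$ or $z-v_m$ lies in $K$. ∎

For a finite subgroup $H\subset\mathbb T_\Lambda$, define the sublinear function

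$$\Psi(\sigma)=\mathbb E\max_{h\in H}\operatorname{Re}\sum_k\sigma_k\zeta_kh_k,\qquad\sigma\in\mathbb R^\Lambda.$$

Part (i) of the next lemma adapts the symmetry argument of Basu et al. (2026, Lemma 4.2).

**Lemma A.2:** *Let $\sigma\ge0$ have nonempty support $A$, and let $b$ belong to the subdifferential $\partial\Psi(\sigma)$. There is an integrable random vector $U\in\mathbb R^A$ such that:*

(i) *almost surely, $\sum_{k\in A}\sigma_kU_k(1-\operatorname{Re}h_k)\ge0$ for all $h\in H$;*

(ii) *$\mathbb EU_k=b_k\ge0$ for $k\in A$;*

(iii) *$d_{TV}(U,U+ye_k)\le|y|(b_k+0.4)$ for $k\in A$ and $y\in\mathbb R$.*

*Proof.* Let $H_A$ be the projection of $H$ on the coordinates in $A$. The maximizer $h^*\in H_A$ in the definition of $\Psi(\sigma)$ is almost surely unique. Put $\zeta^*=(\zeta_kh_k^*)_{k\in A}$ and $U=\operatorname{Re}\zeta^*$. By dominated convergence, the partial derivative $\partial_k\Psi(\sigma)$ exists and equals $\mathbb EU_k$ for $k\in A$. Hence $b_k=\mathbb EU_k$.

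Let

$$G=\Big\{z\in\mathbb C^A:\operatorname{Re}\sum_k\sigma_kz_k(1-h_k)\ge0\text{ for all }h\in H_A\Big\}.$$

Up to a null set, $h^*=h$ exactly when $\zeta h\in G$. Each $\zeta h$ has the law of $\zeta$. Therefore $\zeta^*$ has the law of $\zeta$ conditioned on $G$. Averaging the inequalities for $h$ and $\bar h$ gives (i).

The set $G$ is stable under adding a positive multiple of $e_k$, because $\operatorname{Re}(1-h_k)\ge0$. Given the other $2|A|-1$ real coordinates of $\zeta^*$, the variable $U_k$ is therefore standard normal conditioned on a half-line $[a,\infty)$, possibly with $a=-\infty$. This law stochastically dominates the standard normal. So $b_k\ge0$ and $\mathbb EU_k^-\le(2\pi)^{-1/2}<0.4$.

The conditional density is unimodal, so a shift by $y$ moves it in total variation by at most $|y|$ times its maximum. With $\varphi$ the standard normal density, that maximum is $\varphi(\max(a,0))/\int_a^\infty\varphi$. This equals the conditional mean of $U_k^+$. Since $\mathbb EU_k^+=b_k+\mathbb EU_k^-$, (iii) follows. ∎

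**Lemma A.3:** *Let $\Lambda$ be finite, $w\in(0,\infty)^\Lambda$ and $\eta=36g(\Lambda)$. There is $x\ne0$ such that, for all $\omega$,*

$$\sum_k(\eta|x_k|-x_k)\phi_k(\omega)\ge0,\qquad\sum_kw_k(\eta|x_k|+x_k)\phi_k(\omega)\ge0. \tag{A.2}$$

*Proof.* We may assume $g=g(\Lambda)\le0.1$, since otherwise any $x$ works. Fix a finite subgroup $H\subset\mathbb T_\Lambda$. Let $\Sigma$ be the probability simplex in $\mathbb R^\Lambda$. Every subdifferential of $\Psi$ lies in the compact convex set

$$B=\{b:\langle b,\nu\rangle\le\Psi(\nu)\text{ for all }\nu\}.$$

On $\Sigma\times B\times B$, consider the correspondence

$$(\sigma,b,b')\mapsto\operatorname*{argmin}_{\nu\in\Sigma}\langle b+b',\nu\rangle\times\partial\Psi(\sigma)\times\partial\Psi(w\sigma),$$

where $w\sigma$ is the coordinatewise product. It has closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $(\sigma,b,b')$. Let $A$ be the support of $\sigma$, and let $\nu_0\in\Sigma$ be uniform. For $k\in A$,

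$$b_k+b_k'=\min_{\nu\in\Sigma}\langle b+b',\nu\rangle\le2\Psi(\nu_0)\le2g.$$

Take independent $U,U'$ from Lemma A.2, for $(\sigma,b)$ and $(w\sigma,b')$ respectively. Put $v_k=\frac1{18}(-e_k,e_k)$ for $k\in A$. A shift by $6v_k$ moves the law of $(U,U')$ by at most $\frac13(2g+0.8)\le\frac13$ in total variation. Apply Lemma A.1 to the closed convex set defined by the two families of inequalities (i). We obtain signs $\varepsilon_k$ such that, for all $h\in H$,

$$\sum_A\sigma_k\Big(b_k-\frac{\varepsilon_k}{18}\Big)(1-\operatorname{Re}h_k)\ge0,\qquad\sum_Aw_k\sigma_k\Big(b_k'+\frac{\varepsilon_k}{18}\Big)(1-\operatorname{Re}h_k)\ge0.$$

Both $b_k$ and $b_k'$ lie in $[0,2g]$. Thus $x=\varepsilon\sigma$, extended by zero, satisfies (A.2) with $1-\operatorname{Re}h_k$ in place of $\phi_k(\omega)$, for all $h\in H$. Also $\|x\|_1=1$.

The finite subgroups $H_j=\{h\in\mathbb T_\Lambda:h^{2^j}=1\}$ increase and have dense union. Any limit point of the corresponding vectors $x$ satisfies (A.2). ∎

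We also need a representation of imaginary powers. For $y>0$, define a probability measure on $(0,\infty)$ by

$$\Pi_y(du)=\frac{(1-e^{-uy})u^{-3/2}}{2\sqrt{\pi y}}\,du.$$

The formula $\int_0^\infty(1-e^{-uy})u^{-1-z}du=y^z\Gamma(1-z)/z$, at $z=\frac12+i\xi$, gives

$$y^{i\xi}=\lambda(\xi)\int u^{-i\xi}\,\Pi_y(du),\qquad\lambda(\xi)=\frac{\sqrt\pi\,(1+2i\xi)}{\Gamma(\frac12-i\xi)}. \tag{A.3}$$

Here $|\lambda(\xi)|^2=(1+4\xi^2)\cosh\pi\xi$. If $\gamma\in\mathcal V$ is positive on $\Lambda$ and $\beta:(0,\infty)\to[-1,1]$ is measurable, then

$$\Big(k\mapsto\int\beta\,d\Pi_{\gamma(k)}\Big)\in\mathcal R_=(\Lambda). \tag{A.4}$$

To see this, use (1) with $\gamma_\pm=\int(1\pm\beta(u))(1-e^{-u\gamma})u^{-3/2}du$. These are continuous semi-variograms by Schoenberg's theorem. They are at most $4\sqrt{\pi\gamma}$, so they belong to $\mathcal V$.

**Lemma A.4:** *For finite $\Lambda$, $W(\mathcal R(\Lambda))\le C\,W(\mathcal R_=(\Lambda))$ with $C$ absolute.*

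*Proof.* Let $\mathcal M=\mathcal R_=+i\mathcal R_=$, so that $W(\mathcal M)=2W(\mathcal R_=)$. For $p,q>0$, the Fourier transform of the hyperbolic secant gives

$$\sqrt{pq}=\frac{p+q}2\int_{\mathbb R}\Big(\frac pq\Big)^{i\xi}\frac{d\xi}{\cosh\pi\xi}.$$

Put $\beta_\xi=f_{XY}(f_Xf_Y)^{-1/2}(f_X/f_Y)^{i\xi}$ where $f_Xf_Y>0$, and $\beta_\xi=0$ elsewhere. Then $|\beta_\xi|\le1$. Take $p=f_X/\gamma_X(k)$ and $q=f_Y/\gamma_Y(k)$, multiply by $\beta_0\phi_k$, and integrate against $F_X+F_Y$. This yields

$$\rho_{XY}=\int_{\mathbb R}\gamma_X^{-i\xi}\,\gamma_Y^{i\xi}\,\frac{a_\xi^X+a_\xi^Y}2\,\frac{d\xi}{\cosh\pi\xi},\qquad a_\xi^X(k)=\frac{\int\beta_\xi\phi_k\,dF_X}{\gamma_X(k)},$$

with $a_\xi^Y$ defined likewise.

By (1), $a_\xi^X$ and $a_\xi^Y$ lie in $\mathcal M$ and have modulus at most one. By (A.3) and (A.4), $\gamma_X^{-i\xi}\in\lambda(-\xi)\mathcal M$ and $\gamma_Y^{i\xi}\in\lambda(\xi)\mathcal M$.

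For numbers of modulus at most one, $|z_1z_2z_3-z_1'z_2'z_3'|^2\le3\sum_j|z_j-z_j'|^2$. The Sudakov–Fernique inequality then gives $W(T_1T_2T_3)\le\sqrt3\sum_jW(T_j)$ for the pointwise products of three classes bounded by one. Hence

$$W(\mathcal R)\le\sqrt3\,W(\mathcal M)\int_{\mathbb R}\frac{1+2|\lambda(\xi)|}{\cosh\pi\xi}\,d\xi,$$

and the integral is finite. ∎

### Proof of Theorem 3.3

The function $f(\omega)=\sum x_k\cos\langle\omega,k\rangle$ has mean value zero, so $\sup f-\inf f\ge\sup|f|$. Since $\sum x_k\phi_k=f(0)-f$,

$$\sup_\omega\Big|\sum x_k\phi_k(\omega)\Big|\ge\tfrac12s(\Lambda)\|x\|_1. \tag{A.5}$$

As $\phi_k\le2$, we get $\delta(x)\ge s(\Lambda)/4$ for every $x\neq0$. Lemma A.3 with $w\equiv1$ gives an $x$ with $\delta(x)\le36g(\Lambda)$. Theorem 3.1 now yields both bounds on $r(\Lambda)$.

Next, suppose that $\mathcal R_=(\Lambda)$ $t$-shatters $A\subset\Lambda$ around $\rho_0$. Then $|\rho_0|\le1-t$. Apply Lemma A.3 to $A$ with $w=(1+\rho_0)/(1-\rho_0)$. For the resulting $x$, choose $\rho$ of the form (1) with $x_k(\rho(k)-\rho_0(k))\ge t|x_k|$ on $A$.

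Integrate the two inequalities (A.2) against the spectral measures of $\gamma_+$ and $\gamma_-$ respectively, and add them:

$$\sum_Ax_k(\gamma_+-w\gamma_-)(k)\le36g(A)\sum_A|x_k|(\gamma_++w\gamma_-)(k).$$

With $\gamma=\gamma_++\gamma_->0$, we have

$$\gamma_+-w\gamma_-=\gamma\,\frac{\rho-\rho_0}{1-\rho_0},\qquad\gamma_++w\gamma_-=\gamma\,\frac{1-\rho\rho_0}{1-\rho_0}\le\frac{2\gamma}{1-\rho_0}.$$

It follows that

$$t\le72\,g(A). \tag{A.6}$$

By Jensen's inequality, $|A|g(A)\le|\Lambda|g(\Lambda)$. So $v(t)\le72|\Lambda|g(\Lambda)/t$ for the class $\mathcal R_=(\Lambda)$. Now (R3) gives $W(\mathcal R_=(\Lambda))\le C\sqrt{g(\Lambda)}$, and Lemma A.4 completes the proof. ∎

### Proof of Theorem 3.4

Condition 1 implies 2, with $\rho_0=0$.

Assume 2. Choosing $\varepsilon_k=\operatorname{sign}\operatorname{Re}\zeta_k$ gives $W(\mathcal R(A))\ge t\sqrt{2/\pi}$. By Theorem 3.3, $g(A)\ge ct^2$ for every finite $A\subset\Lambda$. Then (R2) gives 3.

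Assume 3. By (R1), $\Lambda\cup(-\Lambda)$ is a Sidon set, with some constant $S$. Hence $s(A)\ge1/S$ and $r(A)\ge1/(4S)$ for all finite $A\subset\Lambda$. This is 1.

Clearly 4 implies 1. Finally, assume 3 and $\Lambda\subset\mathbb Z^d$. By (A.5) and the Hahn–Banach theorem, every bounded real function $y$ on $\Lambda$ can be written as $y_k=\int\phi_k\,d\mu$, with $\mu$ a signed measure on $[-\pi,\pi]^d$ and $\|\mu\|\le2S\|y\|_\infty$.

Let $\|\rho\|_\infty\le1/(8S)$, and let $\mu_0$ be the uniform probability on the cube. Given $\mu_j$, put $\gamma_j(k)=\int\phi_k\,d|\mu_j|$, and let $\mu_{j+1}$ represent $\rho\gamma_j$. Then $\|\mu_{j+1}\|\le\|\mu_j\|/2$. The finite measures

$$F_X=F_Y=\sum_{j\ge0}|\mu_j|,\qquad F_{XY}=\sum_{j\ge1}\mu_j$$

define a stationary Gaussian field through (1). On $\Lambda$ it has $\gamma_X\ge\gamma_0=1$ and $\gamma_{XY}=\rho\gamma_X$. ∎

### Proof of Theorem 4.1

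*Part (a).* Parseval's identity gives $s(\Lambda_N)\ge(2n)^{-1/2}$, which proves the lower bound.

For the upper bound we may assume $N\ge3$. Let $L$ be a power of two with $3L\le N<6L$, and put $B=\{(3j_1-1,j_2,\dots,j_d):1\le j_i\le L\}$. Products of Rudin–Shapiro signs (Rudin 1959) give signs $\varepsilon_k$ with $|\sum_B\varepsilon_k\cos\langle\omega,k\rangle|\le(2L)^{d/2}$ for all $\omega$. We have

$$\tfrac12(\phi_{k+e_1}+\phi_{k-e_1})-\phi_k=\phi_{e_1}\cos\langle\omega,k\rangle,\qquad\tfrac12(\phi_{k+e_1}+\phi_{k-e_1})+\phi_k\ge\phi_{e_1}.$$

The triples $\{k-e_1,k,k+e_1\}$, $k\in B$, are disjoint subsets of $\Lambda_N$. Set $x_k=-\varepsilon_k$ and $x_{k\pm e_1}=\varepsilon_k/2$ for $k\in B$, and $x=0$ elsewhere. Then $\delta(x)\le(2L)^{d/2}/L^d\le Cn^{-1/2}$.

*The upper bound in (b), and part (c).* We use the Salem–Zygmund argument. By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $N$ in each variable is at most twice its maximum modulus on a fixed grid of $(CN)^d$ points. The Gaussian maximal inequality therefore gives

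$$g(A)\le C\sqrt{\log n/|A|}\qquad\text{for }A\subset\Lambda_N.$$

Theorem 3.3 now yields $m_N(t)\le Ct^{-2}\log n$. By (A.6), also $v(t)\le Ct^{-2}\log n$ for $\mathcal R_=(\Lambda_N)$. Either $W(\mathcal R_=(\Lambda_N))\le n^{-1/2}$, or (R3) bounds it by $Cn^{-1/2}\log^2n$. Lemma A.4 gives (c).

*The lower bound in (b).* By Corollary 3.2, the dyadic lags $2^je_1$ in $\Lambda_N$ have radius one. This settles the case $t>1/64$. Otherwise put $a=64t\le1$. We construct $m$ lags in three steps.

*Step 1: half of the sign patterns.* Let $L=\lceil34ma^{-2}e^{a^2m}\rceil$, $M=2L+1$ and $\theta_l=2\pi l/M$ for $1\le l\le L$. Take $\nu_1,\dots,\nu_m$ uniform on $\{1,\dots,M\}$ and uniform signs $\varepsilon_1,\dots,\varepsilon_m$, all independent. Define the Riesz products and their weighted versions

$$p_l=\prod_{j=1}^m(1+a\varepsilon_j\cos\nu_j\theta_l)\ge0,\qquad q_{jl}=\varepsilon_j\cos(\nu_j\theta_l)\,p_l.$$

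Since $M$ is odd, the variables $c_l=\cos\nu_j\theta_l$ satisfy $\mathbb Ec_l^2=\frac12$, $\mathbb Ec_lc_{l'}=0$ and $\mathbb Ec_l^2c_{l'}^2=\frac14$ for $l\ne l'$. It follows that $\mathbb Ep_l=1$ and $\mathbb Eq_{jl}=a/2$. It also follows that each of the sequences $(p_l)_l$ and $(q_{jl})_l$ is uncorrelated, with second moments at most $e^{a^2m}$.

By Chebyshev's inequality, the conditions

$$\frac1L\sum_lp_l\le2,\qquad \frac1L\sum_lq_{jl}\ge\frac a4\quad\text{for all }j$$

fail with probability at most $17me^{a^2m}/(a^2L)\le\frac12$. Fix $(\nu_j)$ so that they hold on a set $E$ containing at least half of the sign vectors. For $\varepsilon\in E$, the probability measure $\mu_\varepsilon$ with masses proportional to $p_l$ at $\theta_l$ satisfies

$$\varepsilon_j\int\cos(\nu_j\theta)\,d\mu_\varepsilon\ge a/8\quad\text{for all }j.$$

*Step 2: covering the other patterns.* We use the doubling argument for covering codes (Cohen 1983). If a subset of $\{\pm1\}^m$ has density $u$, its intersection with a random translate has mean density $u^2$. Apply this $J=\lfloor\log_2m\rfloor+1$ times, starting from the complement of $E$. The final density is at most $2^{-2^J}<2^{-m}$, so the final set is empty. We obtain bits $b_{ij}\in\{0,1\}$ such that every sign vector has the form

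$$\varepsilon_j'=\varepsilon_j(-1)^{\sum_{i\in I}b_{ij}},\qquad\varepsilon\in E,\quad I\subset\{1,\dots,J\}.$$

*Step 3: the lags.* Let $Q$ be the least even integer with $Q\ge32\pi J/a$, and put

$$k_j=\nu_j+M\sum_{i=1}^Jb_{ij}Q^i,\qquad\vartheta_i=\frac\pi{MQ^i}.$$

Modulo $2\pi$, we have $k_j\theta_l=\nu_j\theta_l$, and $k_j\vartheta_i$ is within $2\pi/Q$ of $\pi b_{ij}$. The translate $\mu'$ of $\mu_\varepsilon$ by $\sum_{i\in I}\vartheta_i$ therefore satisfies

$$\varepsilon_j'\int\cos(k_j\theta)\,d\mu'\ge\frac a8-\frac{2\pi J}Q\ge\frac a{16}\quad\text{for all }j.$$

Since every $\varepsilon'$ occurs, the $k_j$ are distinct, and $A=\{k_je_1\}$ has $s(A)\ge a/16$. Hence $r(A)\ge t$.

For fixed $a$, we have $\log\max_jk_j\le\log(2MQ^J)=a^2m+O(\log^2m)$. With $m=\lfloor(\log N)/(2a^2)\rfloor$, the set $A$ lies in $\Lambda_N$ for all large $N$. ∎

### Proof of Theorem 4.2

Averaging over rotations replaces $\phi_k(\omega)$ by $1-\Omega_d(u\ell)$, where $u=\|\omega\|$. The proof of Theorem 3.1 uses only that these functions are nonnegative and not identically zero. That theorem therefore also holds in the isotropic class. For $d\ge2$, the function $1-\Omega_d(u)$ is positive for $u>0$, is asymptotic to $u^2/(2d)$ at zero, and tends to one at infinity.

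*Part (a).* A nonzero isotropic semi-variogram is positive at all distances. If $|\rho_{XY}(\ell)|=1$, some nontrivial linear combination of $X$ and $Y$ has zero semi-variogram at $\ell$, and hence everywhere. Then $\rho_{XY}\equiv1$ or $\rho_{XY}\equiv-1$. Assume from now on that this is not the case.

When $\gamma_X=\gamma_Y$, (1) gives $2\operatorname{artanh}\rho=\log(\gamma_+/\gamma_-)$. Both ratios $\gamma_\pm(q\ell)/\gamma_\pm(\ell)$ lie between $\inf R_q$ and $\sup R_q$, which proves (3).

For the general case, it suffices to find a coefficient of the form (1) whose values at the two distances are at least as far apart on the artanh scale.

- If the two values have opposite signs, take $\gamma_{XY}/\bar\gamma$. By (A.1), it has the same signs and moduli at least as large.
- Otherwise, after changing the sign of $Y$ if necessary, label the distances so that $0\le\rho_{XY}(\ell_1)\le\rho_{XY}(\ell_2)$. Rescale $Y$ so that $\gamma_X(\ell_2)=\gamma_Y(\ell_2)$, and take $\gamma_\pm=\gamma_{X\pm Y}$. The resulting coefficient $2\gamma_{XY}/(\gamma_X+\gamma_Y)$ equals $\rho_{XY}$ at $\ell_2$ and lies in $[0,\rho_{XY}(\ell_1)]$ at $\ell_1$.

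Conversely, let $|z'-z|<\Delta_d(q)$. By continuity there are $u_\pm>0$ with $R_q(u_+)/R_q(u_-)=e^{2(z'-z)}$. Take $\gamma_\pm(k)$ proportional to $1-\Omega_d(u_\pm\|k\|/\ell)$, scaled so that $\gamma_+(\ell)/\gamma_-(\ell)=e^{2z}$. Then $\rho(\ell)=\tanh z$ and $\rho(q\ell)=\tanh z'$.

*Part (b).* For $\psi(u)=1-\Omega_3(u)=1-u^{-1}\sin u$, we have

$$-1\le\frac{u\psi'(u)}{\psi(u)}=\frac{\sin u-u\cos u}{u-\sin u}\le2.$$

The left inequality is $u(1-\cos u)\ge0$, with equality at $u=2\pi$. The right one holds because $u-3\sin u/(2+\cos u)$ vanishes at zero and has derivative $(1-\cos u)^2/(2+\cos u)^2$.

Thus $q^{-1}\le R_q\le q^2$ when $d=3$. Moreover, $R_q(0+)=q^2$, and $\log R_q(2\pi)/\log q\to-1$ as $q\downarrow1$. This proves the bound and its optimality. For $d>3$, restriction to a three-dimensional subspace gives $\Delta_d\le\Delta_3$.

*Part (c).* The function $y\mapsto\log(1-\Omega_d(e^y))$ is uniformly continuous, so $\Delta_d(q)\to0$ as $q\downarrow1$. The values $t$ and $-t$ at $\ell<\ell'$ require $2\operatorname{artanh}t\le\Delta_d(\ell'/\ell)$. This proves necessity.

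For sufficiency, suppose that the logarithms of the elements of $D$ are at least $\alpha>0$ apart. Take finitely many $\ell_j\in D$ and signs $\varepsilon_j$. Let

$$K(y)=\Big(\frac{\sin(\pi y/\alpha)}{\pi y/\alpha}\Big)^2=\int\hat K(\xi)e^{i\xi y}\,d\xi,\qquad f(\ell)=\sum_j\varepsilon_jK(\log(\ell/\ell_j)),$$

where $\hat K$ is a compactly supported triangle function. Then

$$\varepsilon_jf(\ell_j)\ge1-2\sum_{l\ge1}(\pi l)^{-2}=\tfrac23.$$

By (A.3), $f(\ell)=\int\beta\,d\Pi_\ell$, where

$$\beta(u)=\sum_j\varepsilon_jG(\log(u\ell_j)),\qquad G(y)=\int\hat K(\xi)\lambda(\xi)e^{-i\xi y}\,d\xi.$$

The function $G$ is real because $\lambda(-\xi)=\overline{\lambda(\xi)}$. Since $\hat K\lambda$ is continuous, piecewise smooth and compactly supported, two integrations by parts give $G(y)=O((1+y^2)^{-1})$. Hence $|\beta|\le C_\alpha$, with $C_\alpha$ depending only on $\alpha$.

By (A.4) with $\gamma(k)=\|k\|$, the function $f/C_\alpha$ is an isotropic codispersion coefficient. Every sign pattern thus has contrast at least $2/(3C_\alpha)$. The isotropic form of Theorem 3.1 completes the proof. ∎

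### Proof of Proposition 5.1

From $\|\hat\rho-\tilde\rho\|_2\le\|e\|_2$ we get $\|\hat\rho-\rho\|_2^2\le2\langle e,\hat\rho-\rho\rangle$. By the Sudakov–Fernique inequality, the expectation of the right-hand side is at most $2\tau nW(\mathcal R(\Lambda_N))$. Theorem 4.1(c) gives the result. ∎
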